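# Polynomially related bounds on the number of minimum cost flows and balanced binary partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be the number of optimal integer flows in a network with finite integer capacities, integer balances and rational costs. We give a deterministic polynomial time algorithm that computes a number $\Lambda$ with $\Lambda\le\ln F\le 3000\Lambda$. Thus $F$ lies between two bounds, one of which is a fixed power of the other. The earlier deterministic guarantees known to us for general networks are factors that grow exponentially with the size of the network.

The analysis rests on a structural result: if $F\ge2$, then every optimal integer flow has an arc on which it differs from more than $F/10^5$ of the optimal integer flows. As a consequence, if every node meets at most $\Delta\ge2$ arcs, these flows have a binary partition tree of depth at most $\max\{2\cdot10^5,\Delta/\ln\Delta\}\ln F$. This depth is optimal in the worst case up to a factor $1+o(1)$ as $\Delta\to\infty$.

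## 1 Introduction

A minimum cost flow problem may have many optimal solutions, and a user may want to choose among them by criteria that the model ignores. For this purpose, Könen, Schmidt and Spisla [15] list all $F$ optimal integer flows of a network with $n$ nodes and $m$ arcs. After preprocessing, they need $O(F(m+n))$ time. Before starting such an algorithm, one would like to know the magnitude of $F$.

The same paper derives two bounds from an optimal tree solution. The upper bound is the product of the numbers $u_a+1$ over the non-tree arcs with zero reduced cost. The lower bound augments along one induced cycle at a time. Both can be exponentially far from $F$. If one unit is sent over $k$ parallel unit capacity arcs of equal cost, then $F=k$, while the product is $2^{k-1}$. On $k$ disjoint unit capacity cycles of zero cost, $F=2^k$, while single augmentations find only $k$ new flows. We therefore ask:

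*Can one efficiently compute a lower and an upper bound on $F$ that are polynomially related on every network?*

Stronger deterministic estimates are known. Barvinok [3] bounds the number of flows by a maximum entropy program, and Shapiro [21] improves the upper bound by a spanning tree correction. Brändén, Leake and Pak [7] treat arbitrary capacities. Leake and Mohammadi Yekta [16, 17] give recent extensions and an overview. For bipartite perfect matchings, the Bethe bound of Schrijver [20] and Gurvits [11] is within a factor $\sqrt2^{\,n}$ of the truth [2].

The guarantees known to us for these methods are exponential in the size of the network. They are good when $F$ is much larger than the error factor, but they say little when $F$ is superpolynomial and subexponential. The estimates themselves can also be far off. The maximum entropy bound is $2^n$ on a single unit capacity cycle, where $F=2$, and the Bethe bound is $1$ on any disjoint union of even cycles.

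Randomized algorithms are more accurate. Barvinok and Samorodnitsky [4] estimate logarithms of counts through optimization. Randomized approximation schemes exist for the permanent [14] and, according to a recent preprint [19], for cell-bounded contingency tables, to which integer flows reduce (see [8]). Their estimates hold only with high probability.

This paper answers the question affirmatively with a deterministic algorithm. We replace the tree solution by a fractional flow $y$ and attach to it an explicit affine function $g_y$. We prove that $\sup_y g_y(y)$ equals $\ln F$ up to an absolute constant factor. We then use the functions $g_y$ to compute $\Lambda$ with $\Lambda\le\ln F\le3000\Lambda$, in time polynomial in the binary length of the input.

The proof needs a fact of independent interest. If $F\ge2$, no optimal flow agrees on every arc with almost all optimal flows. This is a counterpart for flows of the theorem of Linial and Saks [18] that every poset has a central element. As in Gilmer's work on union-closed families [9], we show that small marginals would lead to more entropy than the uniform distribution has.

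As a byproduct, we determine how shallow the binary partition of [12, 15] can be made. The depth of its tree is the number of questions of the form "is the flow on arc $a$ at most $k$?" that a user must answer in the worst case to select one optimal flow. For maximum degree $\Delta$, the best possible ratio of depth to $\ln F$ in the worst case is $(1+o(1))\Delta/\ln\Delta$ as $\Delta\to\infty$. This is an existence result. Our absolute constants are large, and we have not optimized them.

Section 2 collects notation and known facts. Section 3 defines the forest structure of a fractional flow, and Section 4 derives lower and upper bounds from it. Section 5 proves the structural result, Section 6 presents the algorithm, and Section 7 treats binary partitions. Two calculations are deferred to the appendix.

## 2 Minimum cost flows

Let $D=(V,A)$ be a directed graph without loops. Parallel arcs are allowed. Each arc has finite integer bounds $l_a\le u_a$, and each node has an integer balance $b_v$. A *flow* is a vector $x$ with $l\le x\le u$ whose net outflow at every node $v$ is $b_v$. We assume that a flow exists and write $P$ for the polytope of flows.

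Every real vector with integer balances can be rounded, up or down on each arc, to an integer vector with the same balances. In particular, $P$ has integer vertices [1].

The optimal integer flows are obtained by fixing the arcs of non-zero reduced cost and taking all feasible integer flows of the remaining network [15, Lemma 3.2]. This reduction takes polynomial time. From now on we therefore drop the costs and let $F$ count all integer flows.

In Sections 2 to 6 we assume $F\ge2$. We also delete all arcs whose value is constant on $P$ and adjust $b$. Flow computations find these arcs in polynomial time, and $F=1$ holds exactly when no arc remains.

Let $X$ be a uniformly random integer flow and let $\bar x=\mathbb EX$. We call $y\in P$ *interior* if $l_a<y_a<u_a$ for all $a$. The flow $\bar x$ is interior.

**Property 2.1.** *For $y\in P$ and an integer $k\ge1$, the polytope $y+k(P-y)$ contains at most $F^k$ integer points.*

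**Proof.** Round $(k-1)y$ to an integer vector $w$ with the same balances. If $x$ is an integer point of $y+k(P-y)$, then $x+(k-1)y\in kP$. Since the bounds are integers, $x+w\in kP$ as well. Every integer point of $kP$ is a sum of $k$ integer flows [5]. ∎

The polytope $y+k(P-y)$ consists of the vectors $x$ with balances $b$ and $-k(y_a-l_a)\le x_a-y_a\le k(u_a-y_a)$ for all $a$.

The next property follows from the theory of Lorentzian polynomials [6, 7]. Its proof is in the appendix.

**Property 2.2.** *Let $f$ be an integer flow, $a$ an arc and $q=\Pr(X_a\ne f_a)$. Then $\mathbb E|X_a-f_a|\le q/(1-q)$.*

Put $\varphi(w)=-w\ln w+(1-w)\ln(1-w)$, with $0\ln0=0$.

**Property 2.3** ([11, 20]; see [2, Theorem 3]). *If the edges of a bipartite multigraph have non-negative weights $w_i$ that sum to $1$ at every vertex, then the graph has at least $\exp\sum_i\varphi(w_i)$ perfect matchings.*

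The cited theorem concerns simple graphs. Replacing an edge of weight $w$ by a path with weights $w,1-w,w$ changes neither side, because $\varphi(1-w)=-\varphi(w)$. So it holds for multigraphs too.

We write $H$ for entropy with natural logarithms. *Gibbs' inequality* states that $H(\xi)\le\mathbb E\ln(1/\pi(\xi))$ whenever $\pi\ge0$ has total mass at most $1$. Taking a geometric distribution gives, for a non-negative integer random variable $\xi$ and any $s>0$,

$$H(\xi)\le\ln(1+s)+\mathbb E\xi\cdot\ln(1+1/s).\tag{1}$$

Let $\psi(s)=\ln(1+s)+s\ln(1+1/s)$, so that $H(\xi)\le\psi(s)$ if $\mathbb E\xi\le s$. Since $0<\psi'(s)=\ln(1+1/s)\le1/s$, the function $\psi$ is increasing and $\psi(2s)\le\psi(s)+\ln2$. Moreover,

$$\psi(s)\le s\bigl(2+\ln(1/s)\bigr)\qquad\text{for }0<s\le1.\tag{2}$$

## 3 Getting from a fractional flow to a forest structure

In a tree solution, every non-tree arc is at one of its bounds. We now define a similar structure for an interior flow $y$.

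For each arc $a$, choose the bound nearest to $y_a$, breaking ties arbitrarily. Put $d_a(z)=z_a-l_a$ or $d_a(z)=u_a-z_a$, accordingly. The function $d_a$ is affine and non-negative on $P$. The *slack* of $a$ is $s_a=d_a(y)>0$.

**Definition 3.1.** An arc is *narrow* if $s_a\le1/8$ and *wide* otherwise. Let $T$ be a spanning forest of maximum total slack in the graph formed by $V$ and the wide arcs. Its components are the *blocks*. Let $Z$ be the set of wide arcs outside $T$, and let $E$ be the set of narrow arcs.

We regard $E$ as a directed graph on the blocks, possibly with loops. In this graph, an arc near its upper bound is reversed. The words tail, head, leaving and entering refer to this orientation for narrow arcs. A loop both leaves and enters its block.

Both ends of a wide arc lie in the same block. Summing the balance equations over a block $B$ therefore shows that the net outflow of $(d_a(z))_{a\in E}$ at $B$ is an integer independent of $z\in P$. Furthermore, the values on the arcs of $Z\cup E$ incident with $B$ determine the values on the forest arcs of $B$.

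**Definition 3.2.** Let $t^+(B)$ and $t^-(B)$ be the total slack of the narrow arcs leaving and entering $B$. The block is *light* if both numbers are less than $1$, and *heavy* otherwise. Let $E_\ell$ and $E_h$ be the sets of narrow arcs with a light and a heavy tail. For $a\in E_\ell$ with tail $B$, put $p_a=s_a/t^+(B)$.

At a light block, the integer $t^+(B)-t^-(B)$ must be zero. Hence *$d(z)$ is conserved at every light block, for every $z\in P$*.

Finally, every light block that has a leaving arc picks one of largest slack. Let $\nu$ be the number of directed cycles formed by picked arcs. These cycles have no block in common. Let $R$ consist of the unpicked arcs of $E_\ell$ and one arc from each of the $\nu$ cycles. Then *every directed cycle that visits only light blocks meets $R$*.

We measure the structure by four numbers:

$$W=\sum_{a\in Z}\psi(s_a),\qquad N=\sum_{a\in E_h}s_a\ln\frac1{s_a},\qquad M=\sum_{a\in E_\ell}s_a\ln\frac1{p_a},\qquad Q=\sum_{a\in R}s_a .$$

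The term $W$ plays the role of the logarithm of the product bound in [15]. The other terms account for arcs that stay close to a bound.

## 4 Bounds on the number of flows

Throughout this section, $y$ is an arbitrary interior flow.

### 4.1 Lower bounds

**Lemma 4.1.** $W\le24\ln F$.

**Proof.** For $j\ge0$, let $D_j$ be the undirected graph of the arcs with $s_a>2^j/8$, and let $z_j$ be the number of its arcs in $Z$. Since $T$ has maximum slack, it contains a spanning forest of $D_j$. Thus $D_j$ has $2^{z_j}$ edge sets in which all degrees are even. For each of them, fix a circulation that is $\pm1$ on the set and $0$ elsewhere.

Round $y$ to an integer flow $x^0$. Choose one of the fixed circulations $c^j$ for each $j$, and put $x=x^0+\sum_j2^jc^j$. Different choices give different vectors, because the parities of $x-x^0$ determine $c^0$, those of $(x-x^0-c^0)/2$ determine $c^1$, and so on.

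On a narrow arc we have $x_a=x^0_a$. On a wide arc we have $|x_a-y_a|<1+16s_a<24s_a$. Property 2.1 now gives $\sum_jz_j\ln2\le24\ln F$.

If $a\in Z$ lies in exactly $r$ of the graphs $D_j$, then $r\ge1$ and $s_a\le2^r/8$. Hence $\psi(s_a)\le\psi(1/4)+(r-1)\ln2\le r\ln2$. Summing over $Z$ proves the claim. ∎

For the narrow arcs, root every tree of $T$. A *subtree* consists of a node and all its descendants. A vector $k\in\{0,1,2,3\}^E$ is a *pattern* if the net outflow of $(k_a-s_a)_{a\in E}$ is zero on every block and at most $5$ in absolute value on every subtree.

**Lemma 4.2.** *There are at most $F^{48}$ patterns.*

**Proof.** Given a pattern $k$, change $y$ on the narrow arcs so that $d_a$ becomes $k_a$. Restore the balances using the arcs of $T$. Each of these changes by at most $5$. Now round to an integer vector $x$ with balances $b$, which leaves the narrow arcs unchanged.

On wide arcs, $|x_a-y_a|<6<48s_a$. On narrow arcs, the polytope $y+48(P-y)$ permits all values $0\le d_a\le3$, because $u_a-l_a\ge1$. So $x$ lies in this polytope. Since $x$ determines $k$, Property 2.1 applies. ∎

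We construct many patterns from perfect matchings. The slots used below are those of the rounding method of Shmoys and Tardos [22].

**Lemma 4.3.** $M+N\le144\ln F$ *and* $Q\le153\ln F$.

**Proof.** *The bipartite graph.* Order the nodes of each block $B$ in preorder. List the narrow arcs leaving $B$ in the order of their tail nodes, and lay them out as consecutive intervals of lengths $s_a$ in $[0,t^+(B)]$. In the same way, lay out the entering arcs in $[0,t^-(B)]$ in the order of their head nodes. Cut the two segments at the integers into *out-slots* and *in-slots*. These are the two vertex classes.

Every narrow arc now has two intervals of equal length, which we identify by translation. Cut the arc wherever one of them has an integer in its interior. This gives at most three *pieces*. Each piece becomes an edge between its out-slot and its in-slot, weighted by its length. The pieces of one arc form a path or two disjoint edges.

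If $t^+(B)$ is not an integer, the last out-slot and the last in-slot of $B$ have the same length $\sigma<1$. We join them by an *idle* edge of weight $1-\sigma$. The weights now sum to $1$ at every slot.

*Perfect matchings give distinct patterns.* For a perfect matching, let $k_a\le2$ be the number of pieces of $a$ that it uses. If an initial part of one of the lists has total slack $r$, then the sum of its $k_a$ is $\lfloor r\rfloor$ or $\lceil r\rceil$. A subtree corresponds to an interval in each of the two lists, so the net outflow of $k-s$ on it is less than $4$ in absolute value. For a whole block, $t^+(B)$ and $t^-(B)$ are rounded in the same direction, so the net outflow is zero. Thus $k$ is a pattern.

Reading the slots of a segment from left to right, we see its list with each arc $a$ repeated $k_a$ times, possibly followed by the idle edge. Hence $k$ determines which slots are covered by pieces of which arc. A matching in a forest is determined by the vertices it covers, so $k$ determines the perfect matching.

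Let $\mathcal B$ be the sum of $\varphi$ over all edge weights. Property 2.3 and Lemma 4.2 give

$$\mathcal B\le48\ln F.$$

*Evaluating $\mathcal B$.* Consider a slot of length $\sigma$ whose pieces have lengths $w_i$. Let $\beta$ be the sum of $\varphi$ over its edges, including a possible idle edge. Since $w_i\le1/8$, Lemma A.1 in the appendix gives

$$2\beta\ge\sum_iw_i\ln(\sigma/w_i).\tag{3}$$

In particular, $\beta\ge0$, and $\beta\ge\frac12\ln8>1$ if $\sigma=1$. The values $\beta$ sum to $\mathcal B$ over the out-slots, and also over the in-slots. Every heavy block has a slot of length $1$, so there are at most $2\mathcal B$ heavy blocks.

Now sum the right side of (3) over the out-slots of one block. A piece of $a$ has length at most $s_a$. For a light block, the sum is therefore at least the contribution of the block to $M$. For a heavy block, it is at least the contribution to $N$ minus $1/\mathrm e$, since only the last slot can be short and $\sigma\ln\sigma\ge-1/\mathrm e$. Consequently,

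$$M+N\le2\mathcal B+2\mathcal B/\mathrm e\le3\mathcal B\le144\ln F.$$

*The bound on $Q$.* Take the pattern of one perfect matching and add $1$ along any subfamily of the $\nu$ picked cycles. The net outflow changes by at most $1$ on a subtree and not at all on a block. We obtain $2^\nu$ patterns, so $\nu\le48\ln F/\ln2<72\ln F$.

At a light block $B$ whose picked arc is $a^*$, the unpicked arcs have total slack

$$t^+(B)(1-p_{a^*})\le t^+(B)\ln(1/p_{a^*}).$$

This is at most the contribution of $B$ to $M$. Thus $Q\le M+\nu/8\le153\ln F$. ∎

### 4.2 An upper bound

The upper bound depends on a parameter that we estimate in Section 5.

**Definition 4.4.** A *restriction* is a non-empty set consisting of all integer flows with prescribed values on some, possibly empty, set of arcs. Let

$$\varepsilon=\min_{\mathcal Q}\ \min_{f\in\mathcal Q}\ \max_{a\in A}\ \frac{|\{x\in\mathcal Q:x_a\ne f_a\}|}{|\mathcal Q|},\qquad\gamma=1+\ln\frac2\varepsilon,$$

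where $\mathcal Q$ ranges over the restrictions with at least two elements. Note that $0<\varepsilon<1$.

For $a\in E_\ell$, put $\omega_a=\ln(1/p_a)+\gamma$ if $a\in R$, and $\omega_a=\ln(1/p_a)$ otherwise. Like the upper bound in [2], the next proof compares the uniform distribution with a sampling procedure. Ours follows random walks.

**Lemma 4.5.** *We have*

$$\ln F\le\sum_{a\in Z\cup E_h}H(X_a)+\sum_{a\in E_\ell}\omega_a\,d_a(\bar x).$$

**Proof.** For an integer flow $x$, let $G(x)$ be the multigraph on the blocks with $d_a(x)$ copies of each narrow arc $a$. We say that $x$ *touches* a block if some arc of $G(x)$ is incident with it. A *random walk* leaves a light block along $a$ with probability $p_a$ and stops when it reaches a heavy block.

*Step 1: components without heavy blocks.* Let $K$ be a set of light blocks. Let $\mathcal Q$ be a restriction that prescribes exactly the arcs of $Z$ and the narrow arcs with an end outside $K$. Assume that it prescribes $d_a=0$ on the narrow arcs with exactly one end in $K$. For $X'$ uniform in $\mathcal Q$, we claim that

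$$\ln|\mathcal Q|\le\mathbb E\sum_{a\in E_\ell:\ \text{tail in }K}\omega_a\,d_a(X').\tag{4}$$

We use induction on $|K|$. The case $|\mathcal Q|=1$, which includes $K=\emptyset$, is clear. Let $|\mathcal Q|\ge2$.

We first find a block $B\in K$ that $X'$ touches with probability $\rho\ge\varepsilon$. If some block of $K$ is touched by all flows of $\mathcal Q$, we take it. Otherwise, each block of $K$ is untouched by some flow of $\mathcal Q$. Combining the forest values of these flows gives a flow $f\in\mathcal Q$ that touches no block of $K$. By Definition 4.4, some arc satisfies $\Pr(X'_a\ne f_a)\ge\varepsilon$. This arc is a narrow arc leaving a block $B\in K$ or a forest arc of such a block. In both cases, $X'_a\ne f_a$ implies that $X'$ touches $B$.

Let $Y$ be the vector of arc multiplicities of the component of $G(X')$ containing $B$. Given $Y$, the flow $X'$ is uniform in a restriction of the same kind, with $B$ and the other blocks of this component removed from $K$. By induction and the chain rule, it suffices to show that $H(Y)\le\mathbb E\sum_a\omega_aY_a$.

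Put $q(Y)=\sum_{a\in R}Y_a$. If $Y\ne0$, the component has an Euler tour starting at $B$. Every excursion from $B$ to $B$ contains a directed cycle of light blocks and hence an arc of $R$. So the tour returns to $B$ at most $q(Y)$ times, and $q(Y)\ge1$.

Start a random walk at $B$, and also stop it with probability $1/2$ at each return. It traces exactly this tour with probability at least $2^{-q(Y)}\prod_ap_a^{Y_a}$. These events are disjoint for different values of $Y$. We apply Gibbs' inequality conditionally on $Y\ne0$. The indicator of $Y\ne0$ has entropy at most $\rho\ln(\mathrm e/\rho)$, so

$$H(Y)\le\rho\ln\frac{\mathrm e}\rho+\mathbb E\Bigl[q(Y)\ln2+\sum_aY_a\ln\frac1{p_a}\Bigr].$$

Since $\varepsilon\le\rho\le\mathbb Eq(Y)$, the first term is at most $\mathbb Eq(Y)\ln(\mathrm e/\varepsilon)$. This proves (4).

*Step 2: components with heavy blocks.* Let $\xi=(X_a)_{a\in Z\cup E_h}$. Let $Y^0$ be the multiplicity vector of the union of the components of $G(X)$ that contain a heavy block. After all heavy blocks are identified, this union has an Euler tour. It therefore splits into walks, each of which begins with an arc of $E_h$ and ends at its first arrival at a heavy block.

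Given $\xi$, start $d_a(X)$ independent random walks with each arc $a\in E_h$. They produce a given possible value of $Y^0$ with probability at least $\prod_{a\in E_\ell}p_a^{Y^0_a}$. Gibbs' inequality yields

$$H(Y^0\mid\xi)\le\mathbb E\sum_{a\in E_\ell}\omega_aY^0_a.$$

Given $\xi$ and $Y^0$, the flow $X$ is uniform in a restriction as in Step 1, where $K$ consists of the blocks outside these components. The lemma follows from (4) and

$$\ln F=H(\xi)+H(Y^0\mid\xi)+H(X\mid\xi,Y^0).\qquad∎$$

## 5 Every flow has an arc on which many flows differ

Suppose that a random flow rarely deviates from $f$ on each arc. Then we can enlarge the mean deviation by a large factor and remain feasible. The lower bounds of Section 4 gain this factor up to a logarithm and exceed the upper bound.

**Theorem 5.1.** *If $F\ge2$, then $\varepsilon>10^{-5}$. In particular, for every integer flow $f$ there is an arc $a$ such that more than $F/10^5$ integer flows $x$ satisfy $x_a\ne f_a$.*

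**Proof.** Suppose that $\varepsilon\le10^{-5}$. Choose $\mathcal Q$ and $f$ attaining the minimum in Definition 4.4. The set $\mathcal Q$ is itself the set of integer flows of a network, and its restrictions are restrictions of the original network. We pass to this network and delete its constant arcs. This does not change $\varepsilon$.

Now $\Pr(X_a\ne f_a)\le\varepsilon$ for all $a$. By Property 2.2, $\mathbb E|X_a-f_a|\le\eta$, where $\eta=\varepsilon/(1-\varepsilon)$. Put

$$y=f+\frac{\bar x-f}{8\eta}.$$

Then $y$ has balances $b$, and $|y_a-f_a|\le1/8$ for all $a$. There are two kinds of arcs.

* If $l_a<f_a<u_a$, then $y_a$ lies between the bounds and $s_a\ge7/8$. The arc is wide.
* If $f_a$ equals a bound, then $\bar x_a$ and $y_a$ lie strictly between the bounds. The arc is narrow, and $d_a(\bar x)=8\eta s_a$.

So $y$ is interior, and we may use its forest structure.

For $a\in Z$, describe $X_a-f_a$ by its absolute value and its sign. By (2) and $\psi(7/8)>1$,

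$$H(X_a)\le\psi(\eta)+\varepsilon\ln2\le\eta(1+\gamma)\le2\eta\gamma\,\psi(s_a).$$

For $a\in E_h$, we use (2) together with $2+\ln\frac1{8\eta}\le\gamma-1$ and $\ln(1/s_a)\ge1$. This gives

$$H(X_a)\le\psi(8\eta s_a)\le8\eta s_a\Bigl(\gamma-1+\ln\frac1{s_a}\Bigr)\le8\eta\gamma\,s_a\ln\frac1{s_a}.$$

Finally, $\sum_{a\in E_\ell}\omega_ad_a(\bar x)=8\eta(M+\gamma Q)$. Lemmas 4.5, 4.1 and 4.3 now yield

$$\ln F\le2\eta\gamma W+8\eta\gamma(N+M+Q)\le2424\,\eta\gamma\ln F.$$

The product $\eta\gamma$ increases with $\varepsilon$ and is less than $1.4\cdot10^{-4}$ at $\varepsilon=10^{-5}$. Hence $2424\,\eta\gamma<1$, which contradicts $F\ge2$. ∎

## 6 The bounding algorithm

Theorem 5.1 gives $\gamma<14$. For an interior flow $y$, we use its forest structure to define

$$g_y(z)=\sum_{a\in Z\cup E_h}\Bigl[\ln(1+s_a)+d_a(z)\ln\Bigl(1+\frac1{s_a}\Bigr)\Bigr]+\sum_{a\in E_\ell}d_a(z)\ln\frac1{p_a}+14\sum_{a\in R}d_a(z).$$

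This function is affine in $z$ and non-negative on $P$.

**Theorem 6.1.** *Every interior flow $y$ satisfies $g_y(\bar x)\ge\ln F$ and $g_y(y)\le2454\ln F$. Consequently,*

$$\ln F\le\sup_{y\text{ interior}}g_y(y)\le2454\ln F.$$

**Proof.** For the first inequality, use Lemma 4.5 and apply (1) to $d_a(X)$ with $s=s_a$.

For the second, (2) gives $\psi(s_a)\le2s_a\ln(1/s_a)$ on narrow arcs. Thus

$$g_y(y)\le W+2N+M+14Q\le(24+288+2142)\ln F.$$

The lower bound on the supremum follows by taking $y=\bar x$. ∎

We do not know $\bar x$, and $y\mapsto g_y(y)$ need not be concave. However, if $g_y(y)$ is too small, then $g_y$ separates $y$ from $\bar x$. This is enough for the ellipsoid method.

As coordinates we use the values on the $r\ge1$ arcs outside a fixed spanning forest of $D$. Since an interior flow exists, $P$ is full-dimensional in these coordinates. It has integer vertices, so its volume is at least $1/r!$.

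We need the following form of the central-cut ellipsoid method [10, Theorem 3.2.1]. Its input is a ball and a volume bound $v>0$. It queries rational points $y$ and receives a non-zero rational vector $c$ for each. In oracle-polynomial time it finds an ellipsoid of volume at most $v$. This ellipsoid contains every closed convex subset of the ball that satisfies all the *cuts* $c^{\mathsf T}z\le c^{\mathsf T}y$.

For rational $y$, obtain $\tilde g_y$ from $g_y$ by rounding each logarithm up to a rational number at most $1.1$ times as large. All of them are non-negative logarithms of rationals, so this takes polynomial time. On $P$ we have $g_y\le\tilde g_y\le1.1\,g_y$.

> **Algorithm 1: BoundNumberOfFlows**
>
> **Data:** a network with $F\ge2$ and no constant arcs
>
> **Result:** a number $\Lambda$ with $\Lambda\le\ln F\le3000\Lambda$
>
> 1. Set $\Lambda\leftarrow0$. Start the ellipsoid method with a ball containing $P$ and $v=10^{-r}/(2\,r!)$.
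> 2. For each query point $y$:
>    * If $y$ is not an interior flow, cut with the outer normal of a capacity constraint that is tight or violated at $y$.
>    * Otherwise, compute $\tilde g_y$ and set $\Lambda\leftarrow\max\{\Lambda,\tilde g_y(y)/2700\}$. If $\tilde g_y$ is constant on $P$, return $\Lambda$. If not, cut with $\tilde g_y(z)\ge\tilde g_y(y)$.
> 3. Return $\Lambda$.

Our main result follows.

**Theorem 6.2.** *Given a feasible minimum cost flow problem with finite integer capacities, integer balances and rational costs, all encoded in binary, one can compute in deterministic polynomial time a rational number $\Lambda$ with*

$$\Lambda\le\ln F\le3000\Lambda,$$

*where $F$ is the number of optimal integer flows.*

**Proof.** Reduce the network as in Section 2. If no arc remains, return $0$. Otherwise, run Algorithm 1. Each query takes polynomial time, and hence so does the algorithm.

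By Theorem 6.1, $\tilde g_y(y)\le1.1\cdot2454\ln F\le2700\ln F$ at every interior query. Thus $\Lambda\le\ln F$.

It remains to show that some interior query has $\tilde g_y(y)\ge0.9\ln F$. Suppose not. Then no $\tilde g_y$ is constant on $P$, because $\tilde g_y(\bar x)\ge\ln F$. Consider

$$P'=0.9\,\bar x+0.1\,P\subseteq P.$$

Since $\tilde g_y$ is affine and non-negative on $P$, every $z\in P'$ satisfies $\tilde g_y(z)\ge0.9\ln F>\tilde g_y(y)$. So $P'$ satisfies all cuts and lies in the final ellipsoid. But its volume is at least $10^{-r}/r!>v$, a contradiction.

Therefore $\Lambda\ge0.9\ln F/2700=\ln F/3000$. ∎

## 7 Improved depth for the binary partition

The algorithms of [12, 15] split the current set of flows into those with $x_a\le k$ and those with $x_a\ge k+1$. Both parts are again the integer flows of a network on the same graph.

**Definition 7.1.** A *partition tree* is obtained by applying such splits, with both parts non-empty, until every part consists of one flow.

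Every partition tree has depth at least $\log_2F$. A careless choice of splits can give depth $F-1$, even on a single cycle. The greedy step in the next proof follows an idea from query learning; see Hegedűs [13].

**Theorem 7.2.** *Let $\Delta\ge2$ and $\Gamma=\max\{2\cdot10^5,\Delta/\ln\Delta\}$. If every node is incident with at most $\Delta$ arcs, then the $F\ge1$ integer flows have a partition tree of depth at most $\Gamma\ln F$. For every $\Delta\ge2$, there are such networks with arbitrarily large $F$ in which every partition tree has depth at least $\frac{\Delta-1}{\ln\Delta}\ln F$.*

**Proof.** We prove the upper bound by induction on $F$. The case $F=1$ is clear. For $F\ge2$ and each arc $a$, let $\mu_a$ be a value of $X_a$ with $\Pr(X_a<\mu_a)\le1/2$ and $\Pr(X_a>\mu_a)\le1/2$.

*Case 1: $\mu$ is a flow.* By Theorem 5.1, there is an arc for which one of the events $X_a<\mu_a$ and $X_a>\mu_a$ has probability between $1/\Gamma$ and $1/2$. Split along this event. Both parts have at most $(1-1/\Gamma)F$ flows, so the depth is at most

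$$1+\Gamma\ln\bigl((1-1/\Gamma)F\bigr)\le\Gamma\ln F.$$

*Case 2: $\mu$ is not a flow.* Then $\mu$ violates a balance equation. The violations sum to zero, so its net outflow at some node $v$ is less than $b_v$. For an arc $a$ leaving $v$, let $\mathcal C_a$ be the set of integer flows with $x_a>\mu_a$. For an arc entering $v$, let it be the set with $x_a<\mu_a$. These at most $\Delta$ sets cover all integer flows, and each has at most $F/2$ elements.

Repeatedly split off from the remaining flows their largest intersection with one of the sets $\mathcal C_a$, until none remain. This gives at most $\Delta$ parts, of sizes $F_1\ge F_2\ge\cdots$. The $j$-th part lies at depth at most $j$, and $F_j\le F/\max\{j,2\}$. For $1\le j\le\Delta$ we have $j\le\Gamma\ln\max\{j,2\}$. Hence $j+\Gamma\ln F_j\le\Gamma\ln F$, and the induction is complete.

For the lower bound, take $k$ disjoint copies of the network that sends one unit over $\Delta$ parallel unit capacity arcs. Then $F=\Delta^k$. In any partition tree, always follow the branch $x_a=0$. Each step excludes one arc, and a leaf is reached only when $\Delta-1$ arcs of every copy are excluded. The depth is therefore at least $k(\Delta-1)$. ∎

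### 7.1 Remarks

The dependence on $\Delta$ disappears if a split may compare the net outflow over a set of arcs at one node with a threshold. Replace each node by a path, attach one of its arcs to each path node, and put its balance on the last path node. Give the path arcs sufficiently wide bounds. The integer flows of the two networks correspond bijectively, and the new degrees are at most three. Theorem 7.2 then gives depth at most $2\cdot10^5\ln F$ for every network.

Theorem 5.1 also gives short descriptions of single flows. Given $f$, repeatedly fix the arc provided by the theorem to its value in $f$. After at most $10^5\ln F$ steps, $f$ is the only integer flow left.

## 8 Conclusion

We have shown that the logarithm of the number of optimal integer flows can be approximated within an absolute constant factor in deterministic polynomial time. The estimate comes from the forest structure of a fractional flow. The same bounds show that no optimal flow agrees on every arc with almost all the others when $F\ge2$. They also determine the worst-case depth of the best binary partition, with the correct leading constant for large maximum degree.

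Three questions remain. Can the factor $3000$ be replaced by $1+\delta$ for every fixed $\delta>0$? What is the best constant in Theorem 5.1, which is at most $1/2$ because of a single unit capacity cycle? Do Theorems 5.1 and 6.2 extend to all bounded totally unimodular systems?

## A Appendix

**Proof of Property 2.2.** We use three facts about denormalized Lorentzian polynomials, which come from [6] and are stated in [7, Propositions 4.2 and 4.6, Lemma 4.7].

* A bivariate homogeneous polynomial with non-negative coefficients belongs to this class exactly when its coefficient sequence is log-concave without internal zeros.
* The class is closed under products.
* It is closed under taking the coefficient of a power of one variable.

Let $a=(i,j)$. By the first two facts,

$$\prod_{a'=(v,w)\in A\setminus\{a\}}\ \sum_{k=l_{a'}}^{u_{a'}}z_v^{\,k-l_{a'}}z_w^{\,u_{a'}-k}$$

belongs to the class. In each term, the exponent of $z_v$ is the net outflow at $v$ plus a constant. For every $v\ne i,j$, take the coefficient of the power of $z_v$ that corresponds to $b_v$. Consecutive coefficients of the resulting bivariate polynomial count the integer flows with $x_a=k$, for $l_a\le k\le u_a$. Hence the sequence $\pi_k=\Pr(X_a=f_a+k)$ is log-concave without internal zeros.

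It follows that $\pi_0\pi_{h+k}\le\pi_h\pi_k$ for $h,k\ge0$. Summing over $h\ge1$ and $k\ge0$ gives

$$\pi_0\sum_{k\ge1}k\pi_k\le\Pr(X_a>f_a).$$

Add the corresponding inequality for negative deviations and use $\pi_0=1-q$. ∎

**Lemma A.1.** *Let $0<w_i\le1/8$ and $\sigma=\sum_iw_i\le1$. Then*

$$\varphi(1-\sigma)+\sum_i\varphi(w_i)\ge\frac12\sum_iw_i\ln\frac\sigma{w_i}.$$

**Proof.** Put $\pi_i=w_i/\sigma$ and $h=\sum_i\pi_i\ln(1/\pi_i)$. The right side is $\sigma h/2$. By the expansion $(1-w)\ln(1-w)=-w+\sum_{j\ge2}\frac{w^j}{j(j-1)}$, the left side is $\sigma h-S$, where

$$S=\sum_{j\ge2}\frac{\sigma^j}{j(j-1)}\Bigl(1-\sum_i\pi_i^j\Bigr).$$

We must show that $S\le\sigma h/2$.

Let $\sigma\le1/2$. Since $1-\pi_i^{j-1}\le(j-1)\ln(1/\pi_i)$, we have $1-\sum_i\pi_i^j\le(j-1)h$. Hence

$$S\le h\sum_{j\ge2}\frac{\sigma^j}j\le\frac{h\sigma^2}{2(1-\sigma)}\le\frac{\sigma h}2.$$

Let $\sigma>1/2$. Then $S\le\sigma^2$ and $h\ge\ln(8\sigma)\ge2\sigma$. The last inequality holds at $\sigma=1/2$ and $\sigma=1$, and in between by concavity. Again $S\le\sigma h/2$. ∎
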